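# The Price of a Short Horizon: Exact and Minimax Bounds for Receding-Horizon Control of Flow Matching Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the horizon guarantees of ConicFlow (Khalafi et al., 2026) can be improved. Its terminal-rollout scheme steers an $N$-step flow sampler by optimizing $H$ steps at a time. For affine flows and convex problems, it is known to lose $O(\tau)$, where $\tau=1-H/N$. We assume that the drift is $L$-Lipschitz with $L<N$ and that every window is solved globally.

For constrained sampling without a reward, we find the exact worst-case ratio between the energy of terminal rollout and the optimal energy, over all such flows and all closed constraint sets. A planar Gaussian flow matching model is extremal. As $N\to\infty$ with $H/N$ fixed, the ratio tends to a limit that grows with $L$ like $e^{2L\tau}$. In the same limit, the best ratio of any controller that sees only the drift up to the end of its window and the flow map from there lies between $e^{2L\tau/3}/15$ and $2e^{2L\tau/3}$. The exponent can therefore be divided by three, and no further. Finally, in the convex-affine setting with $L\le N/2$, we show that for fixed $L$ the worst-case horizon error is cubic in $\tau$. The linear rate returns when the reward is not concave.

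## 1 Introduction

A pretrained flow matching model can be steered at inference time by adding a control to its velocity field. The control must bring the sample into a feasible set, and its energy measures the departure from the model. With $N$ Euler steps, this is the problem

$$
\min_v\ J(v):=\omega E(v)-r(x_N)\quad\text{s.t.}\quad x_{k+1}=F_k(x_k)+v_k,\qquad x_N\in C:=\{h\le0\}.
\tag{P-D}
$$

Here $x_0$ is given, $F_k$ is an Euler step, $E(v)=\sum_{k<N}\|v_k\|^2$, and $\omega=N/(2\lambda)$. In the notation of Khalafi et al. (2026), $v_k=u_k/N$.

ConicFlow avoids the full problem by *terminal rollout*. It optimizes the next $H$ controls, predicts the final sample with the uncontrolled flow, applies one control, and replans. For affine flows, concave rewards and convex constraints, Khalafi et al. (2026, Lemma 3) prove

$$
J^{\rm RH}-J^\star\le C_T\,\tau,\qquad \tau=\frac{N-H}{N},
\tag{1}
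$$

with an explicit constant $C_T$. They give no lower bound. Their constrained experiments use a nonlinear flow, nonconvex constraints and $r\equiv0$, a setting that (1) does not cover. This leaves open what terminal rollout really loses, and whether another controller could lose less with the same information. Appendix A discusses related work. We make three contributions.

1. **The exact price of terminal rollout.** For $r\equiv0$, we compute the worst-case energy ratio over all $L$-Lipschitz drifts and all closed constraint sets, for every $N$, $H$ and $L<N$ (Theorem 1). It is at least $N/(2H-1)$ even when the drift vanishes.
2. **A cube-root law.** In the same setting, we bound the best ratio of any controller with the information of terminal rollout. The bounds match up to an absolute constant once $N\ge\max\{2L,L^2\}$ (Theorem 2). The lower bound allows randomization and unlimited computation. The matching controller starts by doing nothing for a third of the omitted horizon.
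3. **The sharp exponent in (1).** In the convex-affine setting with $L\le N/2$, the worst-case gap lies between $C_T\tau^3/128$ and $11(1+L)^2C_T\tau^3$. Without concavity of the reward, it can be arbitrarily close to $C_T\tau$ (Theorem 3).

**Preliminaries on flows and flow maps.** A flow model integrates $\dot x=b_t(x)$ over $[0,1]$. We write $F_k(x)=x+b_{k/N}(x)/N$. The discrete flow map is $X_{j,k}=F_{k-1}\circ\cdots\circ F_j$, with $X_{k,k}=\mathrm{id}$. Throughout, $1\le H\le N$ and

$$
m=N-H,\quad \theta=\frac HN,\quad \ell=\frac LN,\quad \alpha=(1-\ell)^{-2},\quad \beta=(1+\ell)^2,\quad S_n(\rho)=\sum_{k=0}^{n-1}\rho^k .
$$

Note that $1\le\beta\le\alpha$, and that $\alpha^N,\beta^N\to e^{2L}$ as $N\to\infty$. We use the convention $0^0=1$.

## 2 Problem Formulation

**Problem statement.** The following assumption is in force throughout.

**Assumption 1 (Regularity).** Each $b_{k/N}$ is $L$-Lipschitz on $\mathbb R^d$, with $0\le L<N$. The reward is Lipschitz, and $C$ is nonempty and closed.

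Each $F_k$ is then a bi-Lipschitz bijection. The planning problems below are feasible and coercive, so their minima are attained. We write $J^\star$ for the value of (P-D), and $E^\star$ for the least energy of a feasible control.

**Terminal rollout.** At step $j$, let $H_j=\min\{H,N-j\}$. Terminal rollout solves

$$
\min_{v_j,\dots,v_{j+H_j-1}}\ \omega\sum_{k=j}^{j+H_j-1}\|v_k\|^2-r(z)\quad\text{s.t.}\quad z=X_{j+H_j,N}(x_{j+H_j})\in C
\tag{RH-T}
$$

and applies $v_j$. As in (1), each window is solved globally. Ties may be broken arbitrarily. The closed-loop cost and energy are $J^{\rm RH}$ and $E^{\rm RH}$.

**Window controllers.** A *window controller* knows $N,H,L,\lambda,r,C$ and $x_0$. Before choosing $v_j$, it is given the entire maps $F_0,\dots,F_{j+H_j-1}$ and $X_{j+H_j,N}$. It may use randomness, memory and unlimited computation, and it must end in $C$ almost surely. Terminal rollout is one such controller. Define

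$$
R_T=\sup\frac{E^{\rm RH}}{E^\star},\qquad R^\star=\inf_{\text{window controllers}}\ \sup\frac{\mathbb E[E]}{E^\star}.
$$

Both suprema range over all dimensions and all instances that satisfy Assumption 1 with $r\equiv0$ and $E^\star>0$.

**Paths of predicted samples.** We use a discrete version of the terminal co-moving frame of Gao et al. (2026). Put

$$
y_k=X_{k,N}(x_k),\qquad \Psi_k=X_{k+1,N},\qquad d_k(y,y')=\|\Psi_k^{-1}(y)-\Psi_k^{-1}(y')\|.
$$

Then $\|v_k\|=d_k(y_k,y_{k+1})$ and $y_N=x_N$. A control is thus a path starting at $y_0$, with energy $\sum_kd_k(y_k,y_{k+1})^2$. Each $d_k$ is isometric to the Euclidean metric, and $d_{N-1}$ equals it. Since $\Psi_{k+1}^{-1}=F_{k+1}\circ\Psi_k^{-1}$,

$$
\alpha^{-1}d_k^2\le d_{k+1}^2\le\beta\,d_k^2 .
\tag{2}
$$

At step $j$, a window controller knows $\Psi_k$, and hence $d_k$, for all $k<j+H_j$.

## 3 Delayed Rollout

**When should the controller commit?** Terminal rollout acts at once and plans as if no control were available after its window. Waiting reveals more of the flow, but it may miss an interval in which control is cheap. Inequality (2) limits both effects, and the following algorithm balances them.

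Let $m\ge1$. Choose integers $g_0,g_1,g_2\ge0$ with sum $m-1$, and put $i=g_0+H-1$. The metrics

$$
D_k^2=\begin{cases}d_k^2,&k\le i,\\ \alpha^{k-i}d_i^2,&i<k\le i+g_1,\\ \alpha^{N-1-k}d_{N-1}^2,&i+g_1<k\le N-1\end{cases}
$$

are known at step $g_0$. By (2), they satisfy $D_k\ge d_k$.

> **Algorithm 1: Delayed rollout**
>
> 1. Apply no control at steps $0,\dots,g_0-1$.
> 2. At step $g_0$, minimize $\omega\sum_{k=g_0}^{N-1}D_k(y_k,y_{k+1})^2-r(y_N)$ over paths with $y_{g_0}=y_0$ and $y_N\in C$.
> 3. At each step $k\ge g_0$, choose $v_k$ so that $x_{k+1}=\Psi_k^{-1}(y_{k+1})$.

The metrics $D_i,\dots,D_{i+g_1}$ are proportional, so these steps follow a single segment. The same holds for the last $g_2+1$ steps. The plan therefore has only $H+1$ free vectors. It is (RH-T) with a discount on the last control and a penalized slack at the terminal state.

## 4 Theoretical Analysis

We first analyze terminal rollout, then all window controllers, and finally the additive bound (1). The proofs are in Appendix B.

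### 4.1 The Exact Ratio of Terminal Rollout

For $\rho>0$, define

$$
\sigma(\rho)=\frac{S_H(\rho)}{S_{2H-1}(\rho)},\qquad q(\rho)=1-\frac{S_{2H-1}(\rho)}{S_H(\rho)^2},\qquad \varphi(\rho)=\sigma(\rho)+\bigl(1-\sigma(\rho)\bigr)q(\rho)^m .
$$

**Theorem 1 (Exact ratio).** For all $1\le H\le N$ and $0\le L<N$,

$$
R_T=\frac{S_N(\alpha)}{S_H(\alpha)}\,\varphi(1/\beta).
$$

The supremum is approached with $d=2$, the drift $b(x)=(Lx^{(1)},-Lx^{(2)})$, and sets $C$ consisting of two points.

The first factor is the cost of compressing the optimal path into the first window. The second lies in $[1/2,1]$ and is the fraction of the first plan's energy that is actually spent. In the extremal example, terminal rollout commits to a target that is cheap to reach early, while the optimum uses one that becomes cheap later.

For $L>0$, as $N\to\infty$ with $H/N\to\theta>0$,

$$
R_T\longrightarrow\frac{e^{2L}-1}{e^{4L\theta}-1}\Bigl(e^{2L\theta}+e^{-2L\tau\coth(L\theta)}\Bigr).
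\tag{3}
$$

For fixed $\theta$, this limit is asymptotic to $e^{2L\tau}$ as $L\to\infty$.

**Remark 1 (The extremal flow is a flow matching model).** Let $L>0$. Take independent $Z_0\sim\mathcal N(0,I)$ and $Z_1\sim\mathcal N(0,\operatorname{diag}(e^{2L},e^{-2L}))$, and form the stochastic interpolant (Albergo et al., 2025)

$$
Z_t=\sqrt{\frac{\sinh(2L(1-t))}{\sinh 2L}}\;Z_0+\sqrt{\frac{\sinh(2Lt)}{\sinh 2L}}\;Z_1 .
$$

Its covariance is $\Sigma_t=\operatorname{diag}(e^{2Lt},e^{-2Lt})$. Its velocity field is therefore $\frac12\dot\Sigma_t\Sigma_t^{-1}x$, which is the drift in Theorem 1.

**Remark 2 (Convexity helps little for short windows).** Take $d=1$, $b(x)=-Lx$ and a half-line $C$ not containing $y_0$. By Lemma 3, the ratio is $\varphi(\alpha)S_N(\alpha)/S_H(\alpha)$. Since $\varphi(\alpha)\ge\sigma(\alpha)\ge(1+\alpha^H)^{-1}$, this is at least $R_T/(1+\alpha^H)$.

### 4.2 The Best Window Controller

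**Lemma 1 (Delayed rollout bound).** Under Assumption 1, the cost of Algorithm 1 is at most $J(v)+(\Gamma-1)\,\omega E(v)$ for every feasible control $v$, where

$$
\Gamma=\max\Bigl\{\alpha^{g_1}+\alpha^{g_0}\frac{S_{g_0}(1/\alpha)}{S_{H+g_1}(1/\alpha)},\ \alpha^{g_2}\Bigr\}.
$$

Lemma 1 allows nonconcave rewards and nonconvex constraints. With no delay and $|g_1-g_2|\le1$, it gives $\Gamma\le\alpha^{\lfloor m/2\rfloor}$, which tends to $e^{L\tau}$. Three nearly equal parts give a smaller exponent, and that exponent is optimal.

**Theorem 2 (Cube-root law).** Let $1\le H\le N$, $0\le L<N$ and $n=\lfloor(m+1)/3\rfloor$. Then

$$
\frac{\beta^n}{15}\le R^\star\le2\alpha^n .
$$

The lower bound already holds for two diagonal linear flows in $\mathbb R^3$, with $C$ an intersection of two half-spaces.

If $N\ge\max\{2L,L^2\}$, then $(\alpha/\beta)^n=(1-\ell^2)^{-2n}\le e$, so the bounds differ by an absolute constant. As $N\to\infty$ with $H/N\to\theta\in[0,1]$, they become $e^{2L\tau/3}/15$ and $2e^{2L\tau/3}$. In particular, for fixed $H$ and $L$, $R^\star$ stays bounded while $R_T$ grows linearly in $N$.

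**Remark 3 (Scope of the lower bound).** Theorem 2 does not restrict methods that evaluate the drift beyond the window. The Jacobians of its two flows are piecewise constant in time. It therefore leaves room for better bounds under a smoothness assumption in time that is uniform in $N$.

### 4.3 The Sharp Exponent of the Horizon Error

We now restate the structure used for (1).

**Assumption 2 (Convex-affine structure).** The drift is $b_{k/N}(x)=A_kx+c_k$, with $\|A_k\|\le L\le N/2$. The reward is concave and $L_r$-Lipschitz, and $h$ is componentwise convex and $L_h$-Lipschitz. Every window problem encountered has objective at least $\underline J$. It also admits a plan with $h\le-\gamma\mathbf 1$ and objective at most $\overline J$, where $\gamma>0$.

Let $\kappa_A\ge1$ be the largest norm of the linear part of any $X_{j,k}$. The constant in (1) is

$$
C_T=\tfrac12\lambda\kappa_A^2G_h^2,\qquad G_h=L_r+L_h(\overline J-\underline J)/\gamma .
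$$

**Theorem 3 (Cubic horizon error).** Let $1\le H\le N$.

1. Under Assumption 2, $J^{\rm RH}-J^\star\le11(1+L)^2C_T\tau^3$.
2. Some scalar, drift-free, unconstrained instance satisfies Assumption 2 with $C_T>0$ and has $J^{\rm RH}-J^\star\ge C_T\tau^3/128$.
3. For every $\varepsilon>0$, some scalar, drift-free, unconstrained instance with a nonconcave Lipschitz reward has $C_T=\lambda L_r^2/2=N$ and $J^{\rm RH}-J^\star\ge C_T\tau-\varepsilon$.

Part 1 can replace the terminal-rollout horizon term in the error decomposition of Khalafi et al. (2026, Corollary 1). By part 2, however, the bound (1) can be improved by only a constant factor when $H\le N/2$. We do not claim that the factor $(1+L)^2$ is optimal.

## 5 Examples

**Zero drift.** For $L=0$, Theorem 1 reads

$$
R_T=\frac{N}{2H-1}\Bigl(1+(1-1/H)^{2m+1}\Bigr).
$$

By Lemma 3, a single half-line attains this value. At the setting $N=8$, $H=2$ of ConicFlow's image experiments, it is about $2.67$. Algorithm 1 with no delay is exactly optimal when $L=0$.

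**Growing Lipschitz constant.** The table evaluates our formulas in the limit $N\to\infty$ with $\theta=1/4$.

| | $L=0$ | $L=1$ | $L=4$ | $L=8$ |
|---|---|---|---|---|
| Terminal rollout, exact worst case (rounded) | 2.00 | 6.14 | 411 | $1.6\times10^5$ |
| Algorithm 1, bound $\min\{e^{L\tau},2e^{2L\tau/3}\}$ | 1 | 2.12 | 14.8 | 110 |

## 6 Conclusion

For constrained sampling from Lipschitz flows without a reward, we found the exact worst-case energy ratio of terminal rollout. We also showed that its information supports an exponent three times smaller, and no better. For convex-affine problems, the worst-case horizon error is cubic in the omitted fraction. These results concern globally solved planning problems, and Algorithm 1 also needs inverse flow maps. We have not tested it on trained models. The exact constant in Theorem 2 remains open.

## Appendix A. Related Work

**Short-horizon control of flows.** Khalafi et al. (2026) is the closest work. We take from it the scheme (RH-T), the constant $C_T$, and the fact that the closed loop costs no more than its first plan. Huang et al. (2026) show that greedy flow-map guidance is within $O(\lambda^2)$ of the optimal feedback, and compare the two on Gaussian data. HardFlow (Li et al., 2025) bounds the error of a one-step surrogate. Webber et al. (2026) prove optimality when the window covers all remaining time or uses the exact value function. These results do not give a worst-case ratio, or a lower bound for all controllers with a limited window.

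**Geometry and timing of the control.** Gao et al. (2026) view the control energy as kinetic energy in a time-dependent metric. Our retiming lemma is a weighted discrete form of the standard comparison between the length and energy of a curve. Letting one decision variable stand for several steps is known as move blocking (Cagienard et al., 2007), and the idea also appears in Webber et al. (2026). Postponing constraint enforcement is an existing heuristic (Yuan et al., 2023). Theorem 2 gives a worst-case reason for a delay and identifies a length that achieves the best exponent.

**Worst-case analysis of receding horizons.** Grüne and Rantzer (2008) and Grüne et al. (2010) obtain suboptimality factors for infinite-horizon regulation under controllability bounds. We follow their strategy of comparing an optimal plan with modified plans and iterating the resulting inequalities. Couthures et al. (2026) compute exact worst cases for finite-horizon linear-quadratic control, including the sensitivity of the first input to the horizon. Theorem 1 concerns the total closed-loop energy of nonlinear systems with a deadline.

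**Online algorithms.** Regret and competitive bounds are known for linear systems whose costs or disturbances arrive online (Li et al., 2019; Goel and Hassibi, 2021). In our setting the dynamics arrive online. The choice between acting and waiting is familiar from one-way trading (El-Yaniv et al., 2001), including models with bounded price changes (Schroeder et al., 2019). Here a metric replaces the price, and the controller must also choose its route and destination.

## Appendix B. Proofs

### B.1 Auxiliary Lemmas

Let $K$ be a nonempty finite interval of integers, with a metric $\delta_k$ for each $k\in K$. A *path on $K$* makes one move from $y_k$ to $y_{k+1}$ for each $k\in K$. Its energy is $\sum_{k\in K}\delta_k(y_k,y_{k+1})^2$.

**Lemma 2 (Retiming).** Let $(\delta_k)_{k\in K}$ and $(\delta'_t)_{t\in K'}$ be metrics on $\mathbb R^d$, each isometric to the Euclidean metric. Let $w_k$ and $w'_t$ be positive weights with sums $\Omega$ and $\Omega'$. Cut $[0,1]$, in index order, into intervals $I_k$ of lengths $w_k/\Omega$. Cut it likewise into intervals $I'_t$ of lengths $w'_t/\Omega'$. Suppose that

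$$
w'_t\,(\delta'_t)^2\le w_k\,\delta_k^2\quad\text{whenever } |I_k\cap I'_t|>0 .
$$

Then every path on $K$ can be replaced by a path on $K'$ with the same endpoints and at most $\Omega/\Omega'$ times its energy.

*Proof.* Put $l_k=\delta_k(y_k,y_{k+1})$ and $\pi_{kt}=|I_k\cap I'_t|$. Consider the curve that, during $I_k$, traverses the $\delta_k$-segment from $y_k$ to $y_{k+1}$ at constant speed $\Omega l_k/w_k$. Sample this curve at the endpoints of the intervals $I'_t$. By the triangle inequality, the new move $t$ has $\delta'_t$-length

$$
l'_t\le\sum_k\pi_{kt}\frac{\Omega\,l_k}{\sqrt{w_kw'_t}} .
$$

Since $\sum_k\pi_{kt}=w'_t/\Omega'$, Cauchy–Schwarz gives $(l'_t)^2\le(\Omega^2/\Omega')\sum_k\pi_{kt}l_k^2/w_k$. Now sum over $t$ and use $\sum_t\pi_{kt}=w_k/\Omega$. ∎

For an affine flow, let $Q_k$ be the linear part of $\Psi_k$. Define

$$
M_k=Q_kQ_k^\top,\qquad W_j=\sum_{k=j}^{j+H-1}M_k\quad(0\le j\le m),\qquad W=\sum_{k=0}^{N-1}M_k .
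$$

Then $d_k(y,y+\xi)^2=\xi^\top M_k^{-1}\xi$. The least energy needed to move $y$ by $\xi$ within window $j$ is $\xi^\top W_j^{-1}\xi$. It is attained only by the increments $M_kW_j^{-1}\xi$. The same holds for the full horizon, with $W$ in place of $W_j$.

For any flow, let $V_j$ be the value of window $j$ along the closed loop, divided by $\omega$. From step $m$ on, each window covers all remaining steps. By the principle of optimality, the cost incurred from step $m$ on is exactly $\omega V_m$.

**Lemma 3 (Scalar geometric flows).** Let $d=1$, $r\equiv0$ and $M_k=M_0\rho^k$, and let $C$ be a point or a half-line. Then $E^{\rm RH}=\varphi(\rho)V_0$ and $E^\star=V_0S_H(\rho)/S_N(\rho)$.

*Proof.* We omit the argument $\rho$. The identities $S_H-1=\rho S_{H-1}$ and $S_H^2-(S_H-1)S_{H-1}=S_{2H-1}$ give

$$
q=\Bigl(1-\frac1{S_H}\Bigr)\frac{S_{H-1}}{S_H}=\frac1\rho\Bigl(1-\frac1{S_H}\Bigr)^2\in[0,1),\qquad (1-q)\,\sigma=\frac1{S_H}.
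\tag{4}
$$

At each step $j<m$, the controller covers the fraction $M_j/W_j=1/S_H$ of the remaining distance and spends $V_j/S_H$. Since $W_{j+1}=\rho W_j$, we get $V_{j+1}=qV_j$. Hence

$$
E^{\rm RH}=V_0\Bigl(\frac1{S_H}\sum_{j<m}q^j+q^m\Bigr)=\varphi V_0 .
$$

Finally, $E^\star=V_0W_0/W=V_0S_H/S_N$. ∎

### B.2 Proof of Theorem 1

**Proof strategy.** We bound the first plan, the share of each plan that is spent at once, and the saving from each shift of the window. A saddle flow then makes all three bounds tight together. Write $S=S_H(1/\beta)$ and $c=S_{H-1}(1/\beta)/S$. Here $q$, $\sigma$ and $\varphi$ are evaluated at $1/\beta$.

**Step 1: The first plan.** Retime an optimal path from $\{0,\dots,N-1\}$ to $\{0,\dots,H-1\}$, using the metrics $d_k$ and weights $\alpha^k$ on both sides. If $I_k$ and $I'_t$ overlap, then

$$
\frac{S_t(\alpha)}{S_H(\alpha)}<\frac{S_{k+1}(\alpha)}{S_N(\alpha)},
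$$

which forces $t\le k$. Then $\alpha^td_t^2\le\alpha^kd_k^2$ by (2). Lemma 2 gives

$$
V_0\le\frac{S_N(\alpha)}{S_H(\alpha)}E^\star .
\tag{5}
$$

**Step 2: The executed move.** Let $j<m$, and let $l_j,\dots,l_{j+H-1}$ be the move lengths of the optimal plan at step $j$. Suppose that $l_k>\sqrt\beta\,l_{k+1}$ for two consecutive moves. Slide $y_{k+1}$ toward $y_k$ by a small $d_k$-distance $\varepsilon$. The two lengths become $l_k-\varepsilon$ and at most $l_{k+1}+\sqrt\beta\,\varepsilon$. This lowers the energy and keeps the endpoint, a contradiction.

Hence $l_{k+1}^2\ge l_k^2/\beta$ throughout the plan, and summing gives

$$
l_j^2\le V_j/S .
\tag{6}
$$

**Step 3: Shifting the window.** We claim that

$$
V_{j+1}\le c\,(V_j-l_j^2).
\tag{7}
$$

For $H=1$, both sides vanish. For $H\ge2$, retime the rest of the plan from $\{j+1,\dots,j+H-1\}$ to $\{j+1,\dots,j+H\}$, with weights $\beta^{-k}$ on both sides. The new total weight is larger, so $I_k$ begins no earlier than $I'_k$. An overlap of $I_k$ with $I'_t$ therefore forces $t\ge k$, and then $\beta^{-t}d_t^2\le\beta^{-k}d_k^2$. Lemma 2 gives (7).

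**Step 4: Accumulation.** Put $\varphi_a=\sigma+(1-\sigma)q^a\le1$. By (4), $\varphi_{a+1}=1/S+q\varphi_a$. We show by backward induction that the energy spent from step $j$ on is at most $\varphi_{m-j}V_j$. This holds at $j=m$. For $j<m$, put $a=m-j-1$. By (6), (7) and $c\varphi_a\le1$, that energy is at most

$$
l_j^2+c\varphi_a(V_j-l_j^2)\le\Bigl[\frac1S+\Bigl(1-\frac1S\Bigr)c\varphi_a\Bigr]V_j=\varphi_{a+1}V_j .
$$

Taking $j=0$ and using (5) proves the upper bound.

**Step 5: The extremal instance.** Take $b(x)=(Lx^{(1)},-Lx^{(2)})$ and $x_0=0$. Then

$$
M_k=\operatorname{diag}\bigl(\beta^{N-1-k},\alpha^{-(N-1-k)}\bigr),\qquad W_j=\operatorname{diag}\bigl(\beta^{-j}a_1,\alpha^ja_2\bigr)
$$

for some $a_1,a_2>0$. For $\varepsilon>0$, let $C=\{P_1,P_2\}$, where

$$
P_1=(\sqrt{a_1},0),\qquad P_2=\bigl(0,\sqrt{(1+\varepsilon)a_2}\bigr).
$$

We show by induction that every window $j\le m$ strictly prefers $P_1$. If all earlier windows did, then $y_j=(1-\zeta)P_1$ with $\zeta=(1-1/S)^j$. Moreover, $\zeta\le\beta^{-j}$, because $1-1/S=c/\beta$. In window $j$, reaching $P_1$ costs $\beta^j\zeta^2$, and reaching $P_2$ costs $\beta^j(1-\zeta)^2+(1+\varepsilon)\alpha^{-j}$. The second cost exceeds the first by

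$$
\beta^j(1-2\zeta)+(1+\varepsilon)\alpha^{-j}>(1+\ell)^{2j}+(1-\ell)^{2j}-2\ge0 .
$$

This completes the induction. The closed loop thus has the energy computed in Lemma 3 with $\rho=1/\beta$ and $V_0=1$, namely $E^{\rm RH}=\varphi$. Steering to $P_2$ over the full horizon shows that $E^\star\le(1+\varepsilon)S_H(\alpha)/S_N(\alpha)$. Letting $\varepsilon\to0$ proves the lower bound. ∎

### B.3 Proof of Lemma 1

Fix a feasible control $v$. Split its energy as $E_0+E_1+E_2$, over the steps $k<g_0$, $g_0\le k\le i+g_1$, and $k>i+g_1$. We construct a path on $\{g_0,\dots,N-1\}$ with the same endpoints and with energy at most $\Gamma E(v)$ in the metrics $D_k$. This suffices, because that path is a candidate in Algorithm 1 and $d_k\le D_k$.

**Step 1: The last block.** Retime the last $g_2+1$ moves from the metrics $d_k$ to the metrics $D_t$ on the same steps. Use $w_k=\alpha^{N-1-k}$ and $w'_t=\alpha^{-(N-1-t)}$. For all $k$ and $t$ in this block, (2) gives $w'_tD_t^2=d_{N-1}^2\le w_kd_k^2$. The ratio of total weights is $\alpha^{g_2}$, so the new energy is at most $\alpha^{g_2}E_2$.

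**Step 2: The block after the window.** Retime the moves $i,\dots,i+g_1$ in the same way, with $w_k=\alpha^{k-i}$ and $w'_t=\alpha^{i-t}$. Now $w'_tD_t^2=d_i^2\le w_kd_k^2$, and the ratio of total weights is $\alpha^{g_1}$. Keep the moves $g_0,\dots,i-1$ unchanged. The resulting path on $\{g_0,\dots,i+g_1\}$ has $D$-energy at most $\alpha^{g_1}E_1$.

**Step 3: The delayed moves.** Prepend the first $g_0$ moves of $v$ to the path from Step 2. Give the combined path the metrics and weights

$$
(\delta_k,w_k)=\begin{cases}(D_k,\ \alpha^{-k}),&k<g_0,\\ (\alpha^{-g_1/2}D_k,\ \alpha^{g_1-k}),&g_0\le k\le i+g_1 .\end{cases}
$$

Its energy in these metrics is at most $E_0+E_1$. We retime it to $\{g_0,\dots,i+g_1\}$, with metrics $D_t$ and weights $\alpha^{-t}$. The ratio of total weights is

$$
\frac{\Omega}{\Omega'}=\alpha^{g_1}+\alpha^{g_0}\frac{S_{g_0}(1/\alpha)}{S_{H+g_1}(1/\alpha)} .
$$

By (2) and the definition of $D_k$, the functions $w_k\delta_k^2=\alpha^{-k}D_k^2$ are nonincreasing in $k$ for $0\le k\le i+g_1$. To apply Lemma 2, it is therefore enough that an overlap of $I_k$ with $I'_t$ forces $t\ge k$.

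This is clear for $k\le g_0$. For $k>g_0$, put $T=\sum_{t=k}^{i+g_1}\alpha^{-t}$. The interval $I_k$ begins at $1-\alpha^{g_1}T/\Omega$, and $I'_k$ begins at $1-T/\Omega'$. Since $\Omega\ge\alpha^{g_1}\Omega'$, the first point is no earlier than the second, as required.

The retimed path has energy at most $(\Omega/\Omega')(E_0+E_1)$. Appending the path from Step 1 completes the construction. ∎

### B.4 Proof of Theorem 2

**Step 1: Upper bound.** If $m=0$, terminal rollout is optimal. Otherwise, split $m-1$ into parts $g_0\le g_1\le g_2\le\lceil(m-1)/3\rceil=n$. Lemma 1 with $r\equiv0$ gives $R^\star\le\Gamma\le2\alpha^n$.

**Strategy for the lower bound.** One coordinate is cheap to move only at the start, and it decides which of two other coordinates must be moved. Only one of those two will later become cheap. The controller learns which one after the first coordinate has become expensive.

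Since $R^\star\ge1$, we may assume $L>0$ and $n\ge1$. Put

$$
g=m+1-2n\ge n,\qquad i=N-1-2n=g+H-2 .
$$

**Step 2: Two flows.** Let $\mu_0,\dots,\mu_{N-1}$ satisfy $|\mu_k-\mu_{k-1}|\le1$ and $\mu_{N-1}=0$. Define scalar steps by $F_0(x)=x$ and $F_k(x)=(1+\ell)^{\mu_{k-1}-\mu_k}x$ for $k\ge1$. These have $L$-Lipschitz drifts, and $M_k=\beta^{\mu_k}$. We use the three sequences

$$
\mu_k^0=N-1-k,\qquad \mu_k^\pm=\begin{cases}k-i,&k\le i,\\ \pm\min\{k-i,\ N-1-k\},&k\ge i.\end{cases}
$$

Let $G_0,G_+,G_-$ be the corresponding sums $\sum_k\beta^{\mu_k}$. On the coordinates $0,1,2$ of $\mathbb R^3$, the first flow uses $(\mu^0,\mu^+,\mu^-)$ and the second uses $(\mu^0,\mu^-,\mu^+)$. Both instances have $x_0=0$ and

$$
C=\Bigl\{y:\ \frac{y^{(1)}}{\sqrt{G_+}}\ge1+\frac{y^{(0)}}{\sqrt{G_0}},\quad \frac{y^{(2)}}{\sqrt{G_+}}\ge1-\frac{y^{(0)}}{\sqrt{G_0}}\Bigr\}.
$$

Under the first flow, the feasible point $(\sqrt{G_0},2\sqrt{G_+},0)$ can be reached with energy $1+4$. By symmetry, and since $0\notin C$, both instances have $0<E^\star\le5$.

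**Step 3: Comparing $G_-$ and $G_+$.** Put $u=1-\beta^{-i}\in[0,1]$. Summing geometric series gives

$$
(\beta-1)G_+=u+(\beta+1)\beta^n-2,\qquad (\beta-1)G_-=u+2\beta-(\beta+1)\beta^{-n}.
$$

Therefore

$$
(\beta-1)(2G_+-\beta^nG_-)=(2-u)(\beta^n-1)+u+\beta-1\ge0,
$$

so $G_-/G_+\le2\beta^{-n}$. Also, $\sum_{k\ge g}\beta^{\mu_k^0}\le\beta^{-g}G_0\le\beta^{-n}G_0$.

**Step 4: Indistinguishability.** The two flows have the same $F_k$ and $\Psi_k$ for all $k\le i$. A window controller thus receives the same information in both instances at steps $0,\dots,g-1$. Consequently, $Z=y_g^{(0)}/\sqrt{G_0}$ has the same law in both. We may assume that the expected energy is finite, so $Z$ is integrable.

Suppose that $\mathbb EZ\le0$, and run the first flow. The second constraint, Cauchy–Schwarz and Step 3 give

$$
1-Z\le\frac{y_N^{(2)}}{\sqrt{G_+}}+\frac{y_N^{(0)}-y_g^{(0)}}{\sqrt{G_0}}\le\sqrt E\,\sqrt{\frac{G_-}{G_+}+\beta^{-n}}\le\sqrt{3\beta^{-n}E}.
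$$

Taking expectations and applying Jensen's inequality yields $\mathbb E[E]\ge\beta^n/3$. If $\mathbb EZ>0$, the second flow and the first constraint give the same bound. Dividing by $E^\star\le5$ finishes the proof. ∎

### B.5 Proof of Theorem 3

We prove part 1 in Steps 1–4, and parts 2 and 3 in Steps 5 and 6. Write $\|p\|_M^2=p^\top Mp$. Let $f=-r/\omega$ on $C$ and $f=+\infty$ elsewhere. Under Assumption 2, $f$ is closed and convex.

**Step 1: Optimality conditions.** Window $j\le m$ minimizes $\|z-y_j\|^2_{W_j^{-1}}+f(z)$. Write its unique minimizer as $z_j=y_j+W_jp_j$, so that $-2p_j\in\partial f(z_j)$. Write the optimal endpoint of the full problem as $z^\star=y_0+Wp^\star$. Set $p_k=p_m$ for $k>m$. The executed increments are then $M_kp_k$, and the final sample is $z_m$.

Slater's condition gives a multiplier $\nu\ge0$ for window $j$. Evaluating the Lagrangian at the strictly feasible plan shows that $\|\nu\|_1\le(\overline J-\underline J)/\gamma$. Stationarity gives $-2\omega p_j\in\partial(-r+\nu^\top h)(z_j)$, so $\|p_j\|\le G_h/(2\omega)$. Hence, for all $j$ and $k$,

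$$
\|p_j\|_{M_k}^2\le\frac{\kappa_A^2G_h^2}{4\omega^2}=\frac{C_T}{\omega N}=:\eta .
\tag{8}
$$

**Step 2: Two bounds on the gap.** Convexity gives $f(z_m)-f(z^\star)\le-2\langle p_m,z_m-z^\star\rangle$. Also, $z_m-z^\star=\sum_kM_k(p_k-p^\star)$. Adding the difference of the energies and completing squares, we obtain

$$
\frac{J^{\rm RH}-J^\star}{\omega}\le\sum_{k<N}\Bigl(\|p_k-p_m\|_{M_k}^2-\|p^\star-p_m\|_{M_k}^2\Bigr)\le\sum_{k<m}\|p_k-p_m\|_{M_k}^2 .
\tag{9}
$$

We also need the known bound (1), which has a short derivation in this notation. The rest of each plan, followed by a zero control, is admissible in the next window. Thus $J^{\rm RH}\le\omega V_0$. The subgradient inequality at $z_0$ gives

$$
J^\star/\omega\ge\|p^\star\|_W^2+f(z_0)-2\langle p_0,Wp^\star-W_0p_0\rangle\ge V_0-\|p_0\|_{W-W_0}^2\ge V_0-m\eta .
$$

This is (1), because $\omega m\eta=C_T\tau$.

**Step 3: Successive plans are close.** By (2), $M_k\preceq\alpha^{|k-k'|}M_{k'}$. Put $B=S_H(1/\alpha)$. For $j<m$, it follows that

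$$
W_{j+1}\succeq BM_{j+1},\qquad W_{j+1}\succeq BM_{j+H}.
$$

Let $\Delta_j=p_{j+1}-p_j$. Since $W_{j+1}=W_j-M_j+M_{j+H}$, we have

$$
z_{j+1}-z_j=W_{j+1}\Delta_j+M_{j+H}p_j .
$$

Monotonicity of $\partial f$ gives $\langle\Delta_j,z_{j+1}-z_j\rangle\le0$. Together with (8), this yields

$$
\|\Delta_j\|_{W_{j+1}}^2\le\|\Delta_j\|_{M_{j+H}}\|p_j\|_{M_{j+H}}\le\|\Delta_j\|_{W_{j+1}}\sqrt{\eta/B}.
$$

For $k\le j<m$, we have $M_k\preceq\alpha^mW_{j+1}/B$, and hence $\|\Delta_j\|_{M_k}^2\le\alpha^m\eta/B^2$. Each $p_m-p_k$ is a sum of at most $m$ such differences. Inserting this in (9) gives

$$
J^{\rm RH}-J^\star\le\alpha^m(N/B)^2\,C_T\tau^3 .
\tag{10}
$$

**Step 4: Constants.** Put $x=1-1/\alpha\le2\ell$. From $(1-x)^H\le(1+Hx)^{-1}$, we get $B\ge H/(1+Hx)$, and so $N/B\le1/\theta+2L$. Since $\ell\le1/2$, we also have $\alpha\le e^{3\ell}$.

If $(1+L)\tau\le1/3$, then $\alpha^m\le e$ and $N/B\le2(1+L)$. In this case (10) gives part 1, because $4e<11$. Otherwise $\tau\le9(1+L)^2\tau^3$, and (1) gives part 1.

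**Step 5: A concave reward.** Take $d=1$, $b=0$, $x_0=0$, $h\equiv-1$ and $\lambda=N/2$, so that $\omega=1$. Let $s=\lfloor m/2\rfloor$ and $r(x)=2\min\{x,H+s\}$. Assumption 2 holds with $G_h=2$ and $C_T=N$. The claim is trivial for $m=0$, so let $m\ge1$.

At distance $\xi\ge0$ below the kink, a window of length $H$ plans equal moves of size $\min\{1,\xi/H\}$. The executed moves are therefore

$$
v_k=1\quad(k\le s),\qquad v_k=(1-1/H)^{\min\{k,m\}-s}\quad(k\ge s),
$$

and they end at the kink. The optimum reaches the kink with $N$ equal moves. Hence

$$
J^{\rm RH}-J^\star=\sum_kv_k^2-\frac1N\Bigl(\sum_kv_k\Bigr)^2=\frac1N\sum_{k<k'}(v_k-v_{k'})^2 .
$$

Put $t=\lceil m/4\rceil\le m-s$. There are at least $m/2$ indices $k\le s$. There are at least $N-3(m+1)/4\ge N/4$ indices $k'\ge s+t$. For each such pair,

$$
v_k-v_{k'}\ge1-(1-1/H)^t\ge\frac{t}{H+t}\ge\frac\tau4 .
$$

The gap is thus at least $m\tau^2/128=C_T\tau^3/128$.

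**Step 6: A nonconcave reward.** Keep the same data, but take $r(x)=\max\{0,\,2x-H-\varepsilon\}$. Again $L_r=2$ and $C_T=N$. From the state $0$, a plan ending at $x$ costs at least $x^2/H-r(x)$. This is positive for every $x\ne0$, because

$$
x^2/H-2x+H+\varepsilon=(x-H)^2/H+\varepsilon>0 .
$$

Terminal rollout therefore never moves, and $J^{\rm RH}=0$. The control $v_k\equiv1$ costs at most $N-(2N-H-\varepsilon)=-m+\varepsilon$. Hence $J^{\rm RH}-J^\star\ge m-\varepsilon=C_T\tau-\varepsilon$. ∎
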